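# ON THE NUMBER OF SWITCHINGS IN A LINEAR-QUADRATIC PROBLEM WITH CAPUTO DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear Caputo system of order $\alpha\in(0,1)$ in $\mathbb R^n$ with a quadratic terminal cost, in which the derivative of order $1-\alpha$ of the control is penalized and confined to a cube. The eigenvalues of the system are assumed to be negative or, more generally, to lie in an explicit sector around the negative half-axis. We find the exact maximal number of sign changes of a coordinate of this derivative for an optimal control. It equals Feldbaum's classical number $n-1$ if $1/\alpha$ is an integer or $n\le 1/\alpha$, and it equals $2n-1-\lfloor 1/\alpha\rfloor$ otherwise. In the second case every controllable single-input system of this class violates the classical bound on long intervals. The same results hold for time-optimal controls of such single-input systems started from zero.

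**Keywords:** Caputo derivative, linear-quadratic problem, number of switchings, Feldbaum's theorem, Mittag-Leffler function, total positivity.

**Mathematics Subject Classification:** 26A33, 33E12, 49K15, 49N10.

## 1. INTRODUCTION

Our object is the control system

$$\begin{cases}{}^CD^\alpha_{a+}x(t)=Ax(t)+Bu(t),\quad t\in[a,b]\text{ a.e.},\\ x(a)=0,\end{cases}\tag{1.1}$$

together with the cost

$$J(u)=\frac12|x_u(b)-c|^2+\frac12\left\|D^{1-\alpha}_{a+}u\right\|^2_{L^2}\tag{1.2}$$

and the constraint

$$u=I^{1-\alpha}_{a+}v,\qquad v(t)\in M=[-1,1]^m,\quad t\in[a,b]\text{ a.e.}\tag{1.3}$$

Here $\alpha\in(0,1)$, $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $c\in\mathbb R^n$, and $x_u$ is the trajectory generated by $u$. The symbols $I_{a+}$, $D_{a+}$ and ${}^CD_{a+}$ stand for the left Riemann-Liouville integral, the left Riemann-Liouville derivative and the left Caputo derivative. The constrained quantity is thus $v=D^{1-\alpha}_{a+}u$.

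Idczak and Walczak [7] posed this problem for $\alpha>\frac12$, with an additional tracking term. They proved existence and a maximum principle, and they computed the projection onto the set (1.3). We ask how many times the optimal $v$ can pass from one face of the cube to the opposite one. The tracking term has to be left out, because with it no bound exists (Remark 7.3).

We assume that

**(S)** all eigenvalues of $A$ belong to $\Sigma_\alpha=\{z\in\mathbb C\setminus\{0\};\ |\arg(-z)|<\pi\min(\alpha,1-\alpha)\}$.

A matrix with negative eigenvalues satisfies (S) for every $\alpha$. Under (S), the maximal number of passages turns out to be

$$N(\alpha,n)=\begin{cases}n-1&\text{if }1/\alpha\in\mathbb N\text{ or }n\le1/\alpha,\\[2pt] 2n-1-\lfloor1/\alpha\rfloor&\text{otherwise.}\end{cases}\tag{1.4}$$

In the range $\alpha\in(\frac12,1)$ of [7] this is $2n-2$, twice the classical value, however close $\alpha$ is to $1$.

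Sections 2 and 3 collect the tools and reduce the question to counting zeros of a switching function. Section 4 contains the main step, a bound for the number of points of a ray at which a rational function is real. Section 5 transfers this bound to switching functions, and Section 6 shows that it is attained. The conclusions for problem (1.1)–(1.3) and for time-optimal problems are Theorems 7.1 and 8.1.

For first-order systems with real eigenvalues, the bound $n-1$ is Feldbaum's theorem on $n$ intervals ([3], cf. also [11, Chapter III]). First-order systems with complex eigenvalues are treated in [2, 12]. For fractional linear systems, time-optimal controls are characterized by a maximum principle in [9, 10], and fixed-time problems are studied in [4, 6]. The real-variable facts on harmonic functions that we need can be found in [1].

The closest earlier results are due to Simon [13, 14]. He proved that, for $n\ge2$, the kernel

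$$K_\alpha(x,y)=\frac1{x^2+2xy\cos\pi\alpha+y^2},\qquad x,y>0,\tag{1.5}$$

and the transition density of the positive $\alpha$-stable semigroup are totally positive of order $n$ if and only if $1/\alpha\in\mathbb N$ or $n\le1/\alpha$. For the stable density, the case $1/\alpha\in\mathbb N$ goes back to Karlin [8]. The division into cases in (1.4), and its first line for real eigenvalues, should therefore be credited to them. The observation that the signs of $\sin k\pi\alpha$ obstruct total positivity, which underlies our examples, also comes from [13].

Total positivity gives no bound once the number of terms exceeds its order. Our contribution is the exact count in that range, its validity for the complex spectra allowed by (S), and a lower bound for each individual controllable system. We have not found these results in the literature. The proofs do not use the theorems of [13, 14].

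## 2. PRELIMINARIES

We write $\mathbb N=\{1,2,\dots\}$ and

$$E_\alpha(X)=\sum_{k=0}^\infty\frac{X^k}{\Gamma(k\alpha+1)}$$

for a square matrix $X$. For a continuous real function $f$ on $(0,\infty)$, let $Z(f)$ be the number of its distinct zeros. Let $V(f)$ be its number of sign changes, that is, the supremum of those $k\ge 0$ for which there are $t_0<\dots<t_k$ with $f(t_{i-1})f(t_i)<0$ for $i=1,\dots,k$. Clearly $V(f)\le Z(f)$.

Formula (1.4) shows that $N(\alpha,n)\ge n-1$ always, and that

$$N(\alpha,n)=\max\{n-1,\ 2n-1-\lfloor1/\alpha\rfloor\}\quad\text{if }1/\alpha\notin\mathbb N.\tag{2.1}$$

We need the following form of the classical variation diminishing principle (cf. [8]).

**Lemma 2.1.** *Let $j\in\mathbb N$. Let $K$ be a continuous real function on $(0,\infty)^2$ such that*

$$\det[K(x_i,y_l)]_{i,l=1}^j\ne0\quad\text{whenever }0<x_1<\dots<x_j,\ \ 0<y_1<\dots<y_j.\tag{2.2}$$

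*Let $\psi$ be continuous with $Z(\psi)=j-1$, and let $K(x,\cdot)\psi$ be integrable for each $x>0$. Then $g(x)=\int_0^\infty K(x,y)\psi(y)\,dy$ satisfies $Z(g)\le j-1$.*

*Proof.* The zeros of $\psi$ cut $(0,\infty)$ into consecutive open intervals $I_1,\dots,I_j$. For $x_1<\dots<x_j$, multilinearity gives

$$\det\Big[\int_{I_l}K(x_i,y)\psi(y)\,dy\Big]_{i,l=1}^j=\int_{I_1\times\dots\times I_j}\det[K(x_i,y_l)]\prod_{l=1}^j\psi(y_l)\,dy_1\dots dy_j.$$

The integrand is continuous and has no zeros on a connected set, so the integral is not zero. Hence the columns on the left are independent, and their sum $(g(x_1),\dots,g(x_j))^T$ is not the zero vector. □

By Rolle's theorem, a nontrivial combination of $j$ distinct real exponentials has at most $j-1$ zeros. So the kernel $e^{-xy}$ satisfies (2.2) for every $j$.

We also use the Poisson formula for the half-plane (cf. [1, Chapter 7]). Let $h$ be bounded and continuous in the closed upper half-plane, harmonic inside, and zero on $[0,\infty)$. Then, in the notation (1.5),

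$$h(xe^{i\pi\theta})=\frac{x\sin\pi\theta}{\pi}\int_0^\infty K_\theta(x,y)\,h(-y)\,dy,\qquad x>0,\ \theta\in(0,1).\tag{2.3}$$

## 3. REMARKS ON PROBLEM (1.1)–(1.3)

Let $u=I^{1-\alpha}_{a+}v$ with $v\in L^2$. For every $\alpha\in(0,1)$, system (1.1) has exactly one absolutely continuous solution [7, Section 3]. Applying $I^\alpha_{a+}$ to (1.1), we get $x_u=AI^\alpha_{a+}x_u+BI^1_{a+}v$. Iteration then yields

$$x_u(t)=\sum_{k=0}^\infty A^kB\,I^{k\alpha+1}_{a+}v(t)=\int_a^tE_\alpha(A(t-s)^\alpha)Bv(s)\,ds.\tag{3.1}$$

Let $P_M$ be the projection onto $M$, which truncates each coordinate to $[-1,1]$. For $p\in\mathbb R^n$ put

$$v_p(t)=P_M\big(B^TE_\alpha(A^T(b-t)^\alpha)\,p\big),\qquad t\in[a,b].\tag{3.2}$$

The next lemma is the counterpart of [7, Theorems 7.2 and 8.2] for the cost (1.2) and all $\alpha\in(0,1)$.

**Lemma 3.1.** *For each $c$, problem (1.1)–(1.3) has a unique solution $u_*$, and $D^{1-\alpha}_{a+}u_*=v_p$ with $p=c-x_{u_*}(b)$. Conversely, for each $p\in\mathbb R^n$ the control $I^{1-\alpha}_{a+}v_p$ is optimal for some $c$.*

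*Proof.* As a function of $v\in L^2$, the cost is continuous and strongly convex, and the admissible set is closed and convex. So there is a unique minimizer.

By (3.1), the gradient at $v$ is $v-\sigma$, where $\sigma(t)=B^TE_\alpha(A^T(b-t)^\alpha)(c-x_u(b))$. An admissible $v$ is optimal if and only if $\langle v-\sigma,w-v\rangle_{L^2}\ge0$ for all admissible $w$. This means that $v=P_M\sigma$ a.e.

Given $p$, this condition holds for $u=I^{1-\alpha}_{a+}v_p$ and $c=p+x_u(b)$. □

Each coordinate of $v_p(t)$ is therefore the truncation of $f(b-t)$, where

$$f(t)=p^TE_\alpha(At^\alpha)\,d\tag{3.3}$$

and $d$ is the corresponding column of $B$. We call (3.3) a *switching function*.

## 4. REAL VALUES OF A RATIONAL FUNCTION ON A RAY

For $\theta\in(0,1)$, let $\mathcal R_n(\theta)$ be the set of nonconstant functions $F=S/Q$, where $S,Q$ are real polynomials, $\deg S\le\deg Q\le n$, and all roots of $Q$ lie in $\Sigma_\theta$. Such a function is holomorphic and bounded on the closed sector $|\arg z|\le\pi\max(\theta,1-\theta)$, vertex included. For $r>0$ put

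$$h_\theta(r)=\operatorname{Im}F(re^{i\pi\theta}),\qquad h_{1-\theta}(r)=\operatorname{Im}F(re^{i\pi(1-\theta)}).$$

These two functions together have at most $2n-2$ zeros. We shall see that for $\theta<\frac12$ the first can have many zeros only if the second takes a definite share.

**Lemma 4.1.** *If $F\in\mathcal R_n(\theta)$, then $Z(h_\theta)+Z(h_{1-\theta})\le2n-2$.*

*Proof.* Let $\omega=e^{i\pi\theta}$, $S(z)=\sum_{k=0}^n s_kz^k$ and $Q(z)=\sum_{l=0}^n q_lz^l$. For real $r$ define

$$W(r)=\operatorname{Im}\big(S(r\omega)Q(r\bar\omega)\big)=\sum_{k,l=0}^ns_kq_l\sin((k-l)\pi\theta)\,r^{k+l}.$$

Since $-\omega$ is the conjugate of $e^{i\pi(1-\theta)}$, for $r>0$ we have

$$W(r)=|Q(r\omega)|^2h_\theta(r),\qquad W(-r)=-|Q(-r\omega)|^2h_{1-\theta}(r).$$

Both moduli are positive, so $Z(h_\theta)+Z(h_{1-\theta})$ is the number of nonzero real roots of $W$.

If $W\equiv0$, then (2.3) applied to $h(w)=\operatorname{Im}F(w^\theta)$ shows that $F$ is real on an open set. Then $F$ is constant, which is excluded. So $W\not\equiv0$. Its coefficients at $r^0$ and $r^{2n}$ vanish, hence it has at most $2n-2$ nonzero roots. □

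**Theorem 4.2.** *For all $\theta\in(0,1)$, $n\in\mathbb N$ and $F\in\mathcal R_n(\theta)$ we have $Z(h_\theta)\le N(\theta,n)$.*

*Proof.* We use induction on $\lceil1/\theta\rceil\ge2$, treating all $n$ at once.

If $\theta>\frac12$, then $N(\theta,n)=2n-2$ and Lemma 4.1 applies. If $\theta=\frac12$, the same lemma reads $2Z(h_\theta)\le2n-2$.

Let $\theta<\frac12$, and put

$$\theta'=\frac{\theta}{1-\theta}\in(0,1),\qquad j=Z(h_{1-\theta})+1.$$

Since $1/\theta'=1/\theta-1$, the theorem may be assumed for $\theta'$. There are two cases.

*Case 1: $1/\theta'\in\mathbb N$ or $j\le1/\theta'$.* Then $N(\theta',j)=j-1$.

We claim that $K_{\theta'}$ satisfies (2.2). Otherwise there are $0<y_1<\dots<y_j$ and real $\gamma_1,\dots,\gamma_j$, not all zero, such that $\sum_l\gamma_lK_{\theta'}(\cdot,y_l)$ has $j$ positive zeros. The function $G(z)=-\sum_l\gamma_l/(z+y_l)$ belongs to $\mathcal R_j(\theta')$, and

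$$\operatorname{Im}G(xe^{i\pi\theta'})=x\sin\pi\theta'\sum_{l=1}^j\gamma_lK_{\theta'}(x,y_l).$$

This contradicts the induction hypothesis, and the claim follows.

Now apply (2.3), with the angle $\theta'$, to $h(w)=\operatorname{Im}F(w^{1-\theta})$. This is allowed because $F$ is holomorphic and bounded for $0\le\arg z\le\pi(1-\theta)$ and real on $[0,\infty)$. As $\theta'(1-\theta)=\theta$, we obtain

$$h_\theta(x^{1-\theta})=\frac{x\sin\pi\theta'}{\pi}\int_0^\infty K_{\theta'}(x,y)\,h_{1-\theta}(y^{1-\theta})\,dy.$$

Lemma 2.1 gives $Z(h_\theta)\le Z(h_{1-\theta})$. Together with Lemma 4.1, this yields $Z(h_\theta)\le n-1\le N(\theta,n)$.

*Case 2: $1/\theta'\notin\mathbb N$ and $j>1/\theta'$.* Then $1/\theta\notin\mathbb N$. The integer $j$ exceeds $1/\theta-1$, so $j\ge\lfloor1/\theta\rfloor$. By Lemma 4.1 and (2.1),

$$Z(h_\theta)\le2n-2-(j-1)\le2n-1-\lfloor1/\theta\rfloor\le N(\theta,n).\qquad\square$$

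## 5. ZEROS OF THE SWITCHING FUNCTION

Fix $\alpha\in(0,1)$. Let $\mathcal F$ be the linear space of real rational functions that vanish at $0$, are bounded at infinity, and have all their poles in $\Sigma_\alpha$. Every nonzero $F\in\mathcal F$ belongs to some $\mathcal R_n(\alpha)$. For $F\in\mathcal F$ define

$$f_F(t)=\frac1\pi\int_0^\infty e^{-\rho t}\operatorname{Im}F(\rho^\alpha e^{i\pi\alpha})\,\frac{d\rho}{\rho},\qquad t\ge0.\tag{5.1}$$

Since $F(0)=0$ and $F(\infty)$ is real, the imaginary part in (5.1) is $O(\min(\rho^\alpha,\rho^{-\alpha}))$. Hence $f_F$ is continuous on $[0,\infty)$, smooth on $(0,\infty)$, and tends to $0$ at infinity.

For $F(z)=z/(z+1)$, formula (5.1) is the well-known spectral representation of $E_\alpha(-t^\alpha)$ (cf. [5]). We record the general version.

**Lemma 5.1.** *Let $F\in\mathcal F$.*

(i) *For $s>0$ we have $\int_0^\infty e^{-st}f_F(t)\,dt=F(s^\alpha)/s$.*

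(ii) *If $F(z)=\kappa z^k+O(z^{k+1})$ at $0$, where $k\in\mathbb N$, then*

$$\lim_{t\to\infty}t^{k\alpha}f_F(t)=\frac{\kappa}{\pi}\,\Gamma(k\alpha)\sin k\pi\alpha.\tag{5.2}$$

(iii) *Under (S), the function $F(z)=z\,p^T(zI-A)^{-1}d$ belongs to $\mathcal F$, and $f_F$ is the switching function (3.3).*

*Proof.* (i) The function $G(s)=F(s^\alpha)/s$ is holomorphic in $\mathbb C\setminus(-\infty,0]$ and has continuous boundary values on both sides of $(-\infty,0)$. It is $O(|s|^{\alpha-1})$ at $0$ and $O(|s|^{-1})$ at infinity. In Cauchy's formula on a keyhole contour, both circles therefore contribute nothing in the limit, and

$$G(s)=\frac1\pi\int_0^\infty\frac{\operatorname{Im}F(\rho^\alpha e^{i\pi\alpha})}{\rho\,(s+\rho)}\,d\rho.$$

By Fubini's theorem, this is the Laplace transform of (5.1).

(ii) Replace $\rho$ by $\rho/t$ in (5.1). Since $|F(z)|\le C|z|^k$ on the ray $\arg z=\pi\alpha$, dominated convergence gives (5.2).

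(iii) The first assertion is clear. For large $s$, termwise integration shows that (3.3) has the Laplace transform $\sum_k p^TA^kd\,s^{-k\alpha-1}=F(s^\alpha)/s$. Now use (i) and the uniqueness of the Laplace transform. □

**Theorem 5.2.** *If $F\in\mathcal F\cap\mathcal R_n(\alpha)$, then*

$$Z(f_F)\le N(\alpha,n),\qquad Z(f_F')\le N(\alpha,n).$$

*In particular, under (S) these bounds hold for every switching function (3.3) that is not identically zero.*

*Proof.* By Theorem 4.2, the function $\rho\mapsto\operatorname{Im}F(\rho^\alpha e^{i\pi\alpha})$ has at most $N(\alpha,n)$ zeros. Apply Lemma 2.1 with the kernel $e^{-\rho t}$ to (5.1) and to its derivative.

The function $F$ from Lemma 5.1(iii) can be written with the denominator $\det(zI-A)$. So it is either zero or an element of $\mathcal R_n(\alpha)$. □

## 6. SWITCHING FUNCTIONS WITH MANY SIGN CHANGES

By Theorem 5.2, for nonzero $F\in\mathcal F$ the function $f_F$ has finitely many zeros. It therefore has a constant sign near infinity, which we call its *final sign*.

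**Lemma 6.1.** *Let $F$ and $F_\varepsilon$, $\varepsilon>0$, be nonzero elements of $\mathcal F$ such that $f_{F_\varepsilon}\to f_F$ pointwise on $(0,\infty)$ as $\varepsilon\to0$. If the final sign of each $f_{F_\varepsilon}$ is opposite to that of $f_F$, then $V(f_{F_\varepsilon})\ge V(f_F)+1$ for small $\varepsilon$.*

*Proof.* Let $k=V(f_F)$, and choose $t_0<\dots<t_k$ at which $f_F$ takes nonzero values of alternating signs. By the maximality of $k$, the value $f_F(t_k)$ has the final sign of $f_F$. For small $\varepsilon$, the function $f_{F_\varepsilon}$ has the same signs at these points, and it changes sign once more after $t_k$. □

We first treat a fixed system. Put

$$L(\alpha,n)=n-1+\#\{j\in\mathbb N;\ j<n\alpha,\ j/\alpha\notin\mathbb N\}.$$

A pair $(A,B)$ is called *controllable* if $\operatorname{rank}[B,AB,\dots,A^{n-1}B]=n$.

**Theorem 6.2.** *Let $m=1$, let $(A,B)$ be controllable, and assume (S). Then some switching function $f(t)=p^TE_\alpha(At^\alpha)B$, not identically zero, has $V(f)\ge L(\alpha,n)$.*

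*Proof.* Let $Q(z)=\det(zI-A)$. Controllability makes the map $p\mapsto p^T(zI-A)^{-1}B$ injective, as the expansion at infinity shows. By dimension, its image is $\{P/Q;\ \deg P<n\}$. So the switching functions are exactly the linear combinations of

$$f_k=f_{z^k/Q},\qquad k=1,\dots,n.$$

By (5.2), $t^{k\alpha}f_k(t)$ has a finite limit at infinity, which is nonzero when $k\alpha\notin\mathbb N$.

Let $\ell$ be the number of positive integers smaller than $n\alpha$. For integers $0\le i<\ell$ we have $i+1<n\alpha$, so $t^if_n(t)$ is integrable. By Lemma 5.1(i),

$$\int_0^\infty t^if_n(t)\,dt=\lim_{s\to0+}\Big(-\frac d{ds}\Big)^i\frac{s^{n\alpha-1}}{Q(s^\alpha)}=0,$$

because the derivative is $O(s^{n\alpha-1-i})$. If $V(f_n)<\ell$, some nonzero polynomial of degree less than $\ell$ has a nonnegative product with $f_n$. This product has a positive integral, a contradiction. Thus $V(f_n)\ge\ell$.

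Start with $f=f_n$ and run through $k=n-1,n-2,\dots,1$, skipping those $k$ with $k\alpha\in\mathbb N$. At step $k$ the current $f$ is a combination of $f_{k+1},\dots,f_n$, so it is $o(t^{-k\alpha})$. Hence $f\pm\varepsilon f_k$ has the final sign of $\pm f_k$. By Lemma 6.1, replacing $f$ with $f\pm\varepsilon f_k$ gains a sign change for a suitable sign and small $\varepsilon$.

The skipped indices correspond, through $j=k\alpha$, to the positive integers $j<n\alpha$ with $j/\alpha\in\mathbb N$. We therefore end with at least

$$\ell+n-1-\#\{j\in\mathbb N;\ j<n\alpha,\ j/\alpha\in\mathbb N\}=L(\alpha,n)$$

sign changes. □

To reach $N(\alpha,n)$ in all cases, we also choose the eigenvalues.

**Theorem 6.3.** *For all $\alpha\in(0,1)$ and $n\in\mathbb N$ there are distinct $\lambda_1,\dots,\lambda_n>0$ and $p\in\mathbb R^n\setminus\{0\}$ such that*

$$f(t)=\sum_{j=1}^np_jE_\alpha(-\lambda_jt^\alpha)$$

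*has exactly $N(\alpha,n)$ sign changes.*

*Proof.* Such an $f$ is a switching function of the controllable pair

$$A=\operatorname{diag}(-\lambda_1,\dots,-\lambda_n),\qquad B=(1,\dots,1)^T.\tag{6.1}$$

In view of Theorem 5.2, we only need $V(f)\ge N(\alpha,n)$. If $N(\alpha,n)=n-1$, this follows from Theorem 6.2.

Otherwise $q=\lfloor1/\alpha\rfloor$ satisfies $1\le q<n$ and $q\alpha<1<(q+1)\alpha<2$. Therefore

$$\sin k\pi\alpha>0\quad(k=1,\dots,q),\qquad\sin(q+1)\pi\alpha<0.\tag{6.2}$$

By the *order* of $F\in\mathcal F$ we mean the multiplicity of its zero at the origin. We use two operations.

(P) If $F$ has order $q$, put $F_\varepsilon(z)=F(z)\,z/(z+\varepsilon)$. This function has order $q+1$, and its leading Taylor coefficient has the same sign as that of $F$. By (5.2) and (6.2), the final sign is reversed. On the ray $\arg z=\pi\alpha$ we have $|z/(z+\varepsilon)|\le1/\sin\pi\alpha$ and $|F(z)|\le C|z|$. So $f_{F_\varepsilon}(t)\to f_F(t)$ for $t>0$, by dominated convergence.

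(Z) If $F$ has order $k$ with $2\le k\le q+1$, put $F_\varepsilon(z)=F(z)(z\pm\varepsilon)/z$. This function has order $k-1$ and no new pole, and $f_{F_\varepsilon}=f_F\pm\varepsilon f_{F/z}\to f_F$. By (5.2) and (6.2), one choice of the sign reverses the final sign.

By Lemma 6.1, each operation gains a sign change when $\varepsilon$ is small. We take each $\varepsilon$ smaller than $1$ and than all earlier ones, so that the poles stay distinct.

Begin with

$$F(z)=\frac{z^q}{(z+1)\cdots(z+q)}.$$

Apply (P) followed by (Z), and do this $n-q$ times in all. The order is again $q$. Then apply (Z) a further $q-1$ times. The resulting $F$ satisfies

$$V(f_F)\ge2(n-q)+q-1=N(\alpha,n).$$

It has $n$ simple negative poles $-\lambda_j$, vanishes at $0$, and is bounded at infinity. Hence $F(z)=z\sum_jp_j/(z+\lambda_j)$, and Lemma 5.1(iii) gives $f_F$ the required form. □

## 7. SWITCHINGS IN PROBLEM (1.1)–(1.3)

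We identify $v_*=D^{1-\alpha}_{a+}u_*$ with its continuous representative (3.2). A *saturation interval* of the coordinate $v_{*,i}$ is a connected component, possibly a single point, of the set $\{t\in[a,b];\ |v_{*,i}(t)|=1\}$.

**Theorem 7.1.** *Let $\alpha\in(0,1)$ and $N=N(\alpha,n)$.*

(a) *Assume (S). For all $B$, $c$ and $[a,b]$, each coordinate of $v_*$ has at most $N$ sign changes and at most $N+1$ saturation intervals.*

(b) *For every interval $[a,b]$ there are a pair of the form (6.1) and a target $c$ for which $v_*$ has exactly $N$ sign changes and exactly $N+1$ saturation intervals. On these intervals it takes the values $1$ and $-1$ alternately.*

(c) *Assume (S), let $m=1$, and let $(A,B)$ be controllable. If $b-a$ is large enough, there is a target $c$ for which $v_*$ has at least $L(\alpha,n)$ sign changes.*

*Proof.* (a) By Lemma 3.1, $v_{*,i}(t)$ is the truncation of $f(b-t)$ for a switching function $f$. We may assume that $f\not\equiv0$. Truncation preserves signs, so the first bound follows from Theorem 5.2.

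The set $C=\{t\ge0;\ |f(t)|\ge1\}$ is compact, since $f$ tends to $0$. It has finitely many components, since $f'$ has finitely many zeros. A maximum point of $|f|$ on a component of $C$ is a local maximum point of $|f|$ on $[0,\infty)$. It is therefore either $0$ or a zero of $f'$. By Theorem 5.2, $C$ has at most $N+1$ components, and so does $C\cap[0,b-a]$.

(b) Take $f$ from Theorem 6.3, and $N+1$ points at which it takes nonzero values of alternating signs. Replacing $A$ by $\mu^\alpha A$ turns $f(t)$ into $f(\mu t)$, so we may assume that these points lie in $(0,b-a)$. After multiplying $p$ by a large constant, we also have $|f|>1$ at each of them. By Lemma 3.1, $v_p$ is optimal for some $c$. It has at least $N$ sign changes and at least $N+1$ saturation intervals with alternating values. By (a), it has no more.

(c) Take $f$ from Theorem 6.2. Choose $b-a$ so large that all its zeros lie in $(0,b-a)$, and apply Lemma 3.1. □

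**Corollary 7.2.** *Let $m=1$ and $n\ge2$, let $(A,B)$ be controllable, and assume (S). The bound $n-1$ on the number of sign changes of $v_*$ holds for all intervals and targets if and only if $1/\alpha\in\mathbb N$ or $n\le1/\alpha$. If $\alpha>1-1/n$, the maximum over all intervals and targets is exactly $2n-2$.*

*Proof.* Sufficiency is Theorem 7.1(a). If $1/\alpha\notin\mathbb N$ and $n\alpha>1$, then $j=1$ is counted in the definition of $L(\alpha,n)$. So $L(\alpha,n)\ge n$, and Theorem 7.1(c) gives necessity.

If $\alpha>1-1/n$, then each $j=1,\dots,n-1$ satisfies $j<n\alpha$ and $j<j/\alpha<j+1$. Hence $L(\alpha,n)=2n-2=N(\alpha,n)$. □

**Remark 7.3.** No bound survives if the term $\frac12\|x_u-y\|^2_{L^2}$ of [7], with an arbitrary $y$, is added to (1.2). Take $n=m=1$, $A=-1$, $B=1$ and $e(t)=E_\alpha(-t^\alpha)$. Let $v$ be any smooth function with compact support in $(a,b)$ and $|v|\le1$. The equation

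$$\int_s^be(t-s)\varphi(t)\,dt=v(s)$$

has a continuous solution $\varphi$, because differentiation turns it into a Volterra equation of the second kind with the integrable kernel $e'$. For $u=I^{1-\alpha}_{a+}v$, $y=x_u+\varphi$ and $c=x_u(b)$, the gradient of the extended cost vanishes at $v$. So every such $v$ is optimal for suitable data.

## 8. SWITCHINGS OF TIME-OPTIMAL CONTROLS

Let $m=1$. We now steer (1.1) to a point $c\neq0$ in minimal time, under the constraint $|w|\le1$. Here $w$ is either $D^{1-\alpha}_{a+}u$, as in (1.3), or the control $u$ itself, as in [9, 10]. In the second case the trajectory is the continuous solution of $x=I^\alpha_{a+}(Ax+Bu)$. Iterating as in (3.1), in both cases we obtain

$$x(a+T)=\int_0^Tk(\tau)\,w(a+T-\tau)\,d\tau,$$

where, respectively,

$$k(\tau)=E_\alpha(A\tau^\alpha)B\qquad\text{or}\qquad k(\tau)=\sum_{l=0}^\infty\frac{\tau^{(l+1)\alpha-1}A^lB}{\Gamma((l+1)\alpha)}.$$

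Under (S) the matrix $A$ is invertible, and the second kernel equals $A^{-1}\frac d{d\tau}E_\alpha(A\tau^\alpha)B$.

**Theorem 8.1.** *Let $m=1$, let $(A,B)$ be controllable, and assume (S). For either constraint, every time-optimal $w$ coincides a.e. with a piecewise constant function with values $\pm1$ and at most $N(\alpha,n)$ switchings. Some target requires at least $L(\alpha,n)$ switchings. For a suitable pair of the form (6.1), some target requires exactly $N(\alpha,n)$.*

*Proof.* For $p\ne0$, the function $p^Tk$ equals $f$ or $f'$ for a switching function $f$, and $f\not\equiv0$ by controllability. So $Z(p^Tk)\le N(\alpha,n)$ by Theorem 5.2.

We use the standard argument with support functions (cf. [9]). The set reachable in time $T$ is convex and compact, with the support function

$$H_T(p)=\int_0^T|p^Tk(\tau)|\,d\tau.$$

This function is continuous in $(T,p)$, and strictly increasing in $T$ when $p\ne0$.

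Let $T$ be the minimal time for $c$. Then $p^Tc=H_T(p)$ for some unit vector $p$. Indeed, otherwise compactness of the unit sphere would give $p^Tc\le H_{T'}(p)$ for all $p$ and some $T'<T$. The equality forces

$$w(a+T-\tau)=\operatorname{sgn}p^Tk(\tau),\qquad\tau\in(0,T)\text{ a.e.},\tag{8.1}$$

which proves the upper bound.

Conversely, let $p\ne0$ and $T>0$. The endpoint $c$ produced by (8.1) satisfies $p^Tc=H_T(p)>H_{T'}(p)$ for all $T'<T$. So (8.1) is the unique time-optimal control for $c$. For large $T$ it has $V(p^Tk)$ switchings.

For the first constraint, the remaining assertions now follow from Theorems 6.2 and 6.3. For the second, it suffices to note that $V(f')\ge V(f)$. Indeed, let $f$ alternate in sign at $t_0<\dots<t_r$. Since $f$ tends to $0$, its derivative takes values of alternating signs in the $r+1$ intervals $(t_0,t_1),\dots,(t_{r-1},t_r),(t_r,\infty)$. □

**Remark 8.2.** The bound on sign changes in Theorem 7.1(a) extends to spectra in the closure of $\Sigma_\alpha$, and in particular to zero eigenvalues. Indeed, $A-\varepsilon I$ then satisfies (S), and a pointwise limit of functions with at most $N$ sign changes has at most $N$ sign changes. We have not determined the maximal number of switchings when $A$ has both positive and negative eigenvalues, $1/\alpha\notin\mathbb N$ and $n>1/\alpha$.
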